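\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\frontier}{\textsc{Frontier}}
\newcommand{\E}{\mathbb{E}}

\title{Blockchain Mining Games by Counting Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the two mining games of Kiayias, Koutsoupias, Kyropoulou and Tselekounis, in which a miner maximizes his expected gain per level of the blockchain and honest miners change branch only for a strictly longer one. They proved that honest mining is a Nash equilibrium if no miner has more than about $0.361$ of the computational power when blocks are released at once, or about $0.308$ when blocks may be withheld. We prove both theorems by one short counting argument, which needs only the gambler's ruin bound and uses no potential function, recurrence or computer. It also raises the first constant to $(3-\sqrt5)/2\approx0.382$.
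\end{abstract}

\section{Introduction}

Bitcoin is maintained by miners who are free to ignore its rules, so it matters when following the rules is in their interest. To show that it is not, one profitable deviation is enough. To show that it is, one must exclude all deviations. This was done for small miners in \cite{KKKT}, by estimating the optimal values of a Markov decision process with infinitely many states. In this paper we obtain the same conclusions by counting blocks under an arbitrary strategy.

\subsection{Honest and strategic mining}

The miners grow a tree of blocks and are paid for the blocks that end up on its longest path. The protocol asks them to extend a deepest block and to publish what they find. This strategy is called \frontier, and its followers are called \emph{honest}. In the \emph{immediate-release} game a miner can deviate only by extending some other block. In the \emph{strategic-release} game he can also hold blocks back.

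\subsection{Our results}

As in the analysis of \cite{KKKT}, utility is the expected gain per level, and honest miners stay on their branch in a tie. Under these conventions we prove all three theorems of that paper.
\begin{itemize}
\item In the immediate-release game, \frontier\ is a Nash equilibrium if every miner has power at most $(3-\sqrt5)/2\approx0.382$ (Theorem~\ref{thm:immediate}). The original bound is about $0.361$. \frontier\ is not a best response for a miner with power in $[0.455,1)$ (Theorem~\ref{thm:upper}).
\item In the strategic-release game, \frontier\ is a Nash equilibrium if every miner has power at most $0.30797\ldots$, the smallest root of $p^3-6p^2+5p-1$ (Theorem~\ref{thm:strategic}). This is the original bound, which is written there as $0.308$. One more paragraph extends it to $0.31$ (Proposition~\ref{prop:rounded}), so the rounded value is covered as well.
\end{itemize}

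The idea is to value a block at the moment it is mined, by its probability of ending up in the chain. Let a miner have power $p$ and put $q=1-p$. In a step spent at the frontier, he earns at most $p$ on average and the chain grows by $1$. In a step spent behind the frontier, he earns at most $p\cdot p/q$, by gambler's ruin, and the chain grows by $q$ on average. Neither ratio exceeds $p$ if $p\le q^2$, and this is Theorem~\ref{thm:immediate}.

Withholding adds one term on each side. A step spent ahead of the honest miners brings at most $pq$ above the fair share. But in expectation at least a fraction $q-p$ of these steps end in a tie, and each tie costs a block with probability at least $1-p/q$. The inequality $pq\le(q-p)(1-p/q)$ is the cubic of Theorem~\ref{thm:strategic}.

\paragraph{Open problems:} Our constants are not tight. Computations put the two thresholds near $0.42$ \cite{KKKT} and $0.3294$ \cite{GP,Lee}. We do not know how close a counting argument can come to these values.

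\subsection{Related work}

The closest work is \cite{KKKT}. For immediate release, it reduces the tree to a pair of branch lengths and introduces the potential of an optimal strategy. Six lemmas, including a simulation argument between states and estimates at three particular states, then show that this strategy is honest. For strategic release, it extends the potential to further states, checks a recurrence in three regions, and finishes with a triple induction. We keep one ingredient of that proof, the gambler's ruin bound, whose use for Bitcoin goes back to \cite{Nakamoto}. The deviation in Theorem~\ref{thm:upper} is also taken from \cite{KKKT}, with a small change that makes it easier to evaluate.

Eyal and Sirer \cite{ES} showed that withholding can be profitable, and we follow them in tracking the lead of the deviating miner. Nearly optimal deviations were computed in \cite{SSZ}. Subtracting a fixed price for each level from the miner's reward is a standard device \cite{SSZ,KKKT,GP}. Grunspan and P\'erez-Marco \cite{GP} give a short counting proof that honesty is optimal in a modified game, where this price is also charged for displaced honest blocks. They treat the unmodified game numerically.

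The model of \cite{KKKT} was extended to forward payments in \cite{KLOS}. The constant $0.30797\ldots$ appears again in \cite{FW}, for a proof-of-stake game, through an analysis of the structure of optimal strategies. Two recent papers get sharper numbers than ours for withholding, with the aid of a computer. Sakurai, Nakai and Shudo \cite{SNS} find potentials by linear programming and obtain nearly tight thresholds under more general tie-breaking. Lee \cite{Lee} repairs the truncation argument of \cite{SSZ} and certifies revenue bounds in exact arithmetic.

\section{The Mining Game and its Two Variants}

There are $n$ miners with powers $p_1,\ldots,p_n$ that sum to $1$. They build a rooted tree of blocks, starting from the root alone. The \emph{level} of a block is its distance from the root. In each \emph{phase}, every miner selects a block that is public or his own. Then one miner wins the phase, miner $i$ with probability $p_i$ independently of everything before, and attaches a new block to the one he selected. The two variants differ in when this block becomes public.
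\begin{description}
\item[Immediate release.] It becomes public at once.
\item[Strategic release.] Its owner may publish it, together with its ancestors, at the end of this or any later phase.
\end{description}

\begin{definition}[\frontier]
The \emph{main chain} is a longest public path from the root, and it changes only when a strictly longer path becomes public. A miner plays \frontier\ if he always selects the last block of the main chain and publishes his blocks at once.
\end{definition}

To test for equilibrium, we let Miner~1, with power $p$, use any strategy, possibly randomized and dependent on the whole history. All the others play \frontier. They select the same block, so we merge them into Miner~2, with power $q=1-p$.

\begin{definition}[Gain]
Fix $k\ge1$ and stop the game at the moment the main chain reaches level $k$. Its blocks on levels $1,\ldots,k$ at that moment \emph{survive}. Let $G_k$ be the number of surviving blocks of Miner~1. His utility is his expected gain per level, $\limsup_{k\to\infty}\E G_k/k$.
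\end{definition}

This is the objective $g^*$ of \cite{KKKT}, whose $g_k(0,0)$ and $\hat g_k(0,0)$ are the optimal values of $\E G_k$ over strategies that keep one branch at a time. Like that paper, we allow forks of any depth. In its truncated games, a block is paid once $d$ public blocks follow it, and rival branches are deleted. This only takes options away from Miner~1 and delays payment by $d$ levels, so our equilibrium results hold for those games too.

If Miner~1 plays \frontier, the tree is a path and $\E G_k=pk$. Hence \frontier\ is a best response provided that
\begin{equation}\label{eq:goal}
\E G_k\le pk\qquad\text{for every $k$ and every strategy of Miner 1.}
\end{equation}
In proving \eqref{eq:goal} we fix $k$ and the strategy. Miner~2 wins at most $k$ phases before the game stops, so the expected number of phases is at most $k/q$. We may therefore sum bounded quantities over the phases and take conditional expectations term by term.

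\section{The Immediate-Release Game}

We first show that a small miner cannot beat \frontier, and then that a large one can.

\subsection{\frontier\ is a NE for \boldmath$p\le(3-\sqrt5)/2$}

\begin{theorem}\label{thm:immediate}
If $p_i\le(3-\sqrt5)/2$ for all $i$, then \frontier\ is a Nash equilibrium of the immediate-release game.
\end{theorem}

The lemma and the definitions below apply to both games. We count a block among its own descendants.

\begin{lemma}\label{lem:ruin}
Let $p<1/2$. Suppose that at some moment $S$ is a set of blocks outside the main chain, and no descendant of $S$ is deeper than the main chain. Given the history so far, the probability that some block of $S$ survives is at most $p/q$.
\end{lemma}

\begin{proof}
While the main chain avoids $S$, each win of Miner~2 lengthens it by one and adds no descendant of $S$. Each win of Miner~1 lengthens the longest path through $S$ by at most one. A path through $S$ is adopted only if it is strictly longer than the main chain. So at some point Miner~1 must have won more of the subsequent phases than Miner~2. By the gambler's ruin formula \cite[Chapter XIV]{Feller}, a walk that steps up with probability $p$ and down with probability $q>p$ ever rises above its starting point with probability $p/q$.
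\end{proof}

\begin{definition}
A miner \emph{opens} one of the levels $1,\ldots,k$ when he mines the first block on it, whether or not he publishes it. A block of Miner~1 is \emph{late} if the main chain had already reached its level when it was mined. Let $F$ be the number of levels opened by Miner~1, and $L$ the number of late blocks that survive.
\end{definition}

Miner~2 never has a block deeper than the main chain. So a surviving block of Miner~1 is either late or lies on a level that Miner~1 opened. One block survives on each level, and hence
\begin{equation}\label{eq:count}
G_k\le F+L.
\end{equation}
Define the \emph{surplus} of a phase as
\[
\begin{cases}
q & \text{if Miner 1 opens a level,}\\
-p & \text{if Miner 2 opens a level,}\\
1 & \text{if Miner 1 mines a late block that will survive,}\\
0 & \text{otherwise.}
\end{cases}
\]
Each of the $k$ levels is opened once, so the total surplus is
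\begin{equation}\label{eq:total}
qF-p(k-F)+L=F+L-pk.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:immediate}]
The bound on $p$ says that $p/q\le q$. Condition on the history before a phase, including the block that Miner~1 selects. All blocks are public, so none is deeper than the main chain.
\begin{itemize}
\item If Miner~1 selects a deepest block, the winner of the phase opens a level. The expected surplus is $pq-qp=0$.
\item Otherwise his new block would be late, and by Lemma~\ref{lem:ruin}, applied to that block alone, it would survive with probability at most $p/q$. A win of Miner~2 still opens a level. The expected surplus is at most $p\cdot p/q-qp\le0$.
\end{itemize}
Summing over the phases gives $\E[F+L]\le pk$ by \eqref{eq:total}, and \eqref{eq:count} gives \eqref{eq:goal}.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
If $0.455\le p<1$, then \frontier\ is not a best response of Miner~1 in the immediate-release game.
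\end{theorem}

\begin{proof}
Miner~1 plays in rounds, each starting with both miners at the end of the main chain. During a round he extends his own branch. Let $a$ and $b$ be the numbers of phases won in the round by Miners~1 and~2. The round ends when $a>b$, and his branch is adopted, or when $(a,b)=(0,2)$ or $b=3$, and he gives up. Listed by their sequences of winners, the possible rounds are as follows.
\[
\begin{array}{l|cccccc}
\text{winners} & 1 & 22 & 211 & 2122 & 21211 & 21212\\ \hline
\text{probability} & p & q^2 & p^2q & pq^3 & p^3q^2 & p^2q^3\\
\text{blocks lost by Miner 1} & 0&0&0&1&0&2\\
\text{blocks lost by Miner 2} & 0&0&1&0&2&0
\end{array}
\]
If $m$ is the expected length of a round, the expected numbers of blocks that the two miners keep are $A=pm-pq^3(1+2p)$ and $B=qm-p^2q(1+2pq)$. By the law of large numbers, the utility of Miner~1 is $A/(A+B)$. It exceeds $p$ exactly when
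\[
qA-pB=pq\,\bigl[\,p^2(1+2pq)-q^3(1+2p)\,\bigr]>0.
\]
At $p=0.455$ the bracket exceeds $0.3096-0.3092>0$, and its derivative in $p$ is $2pq(1+4p)+q^2(1+8p)>0$.
\end{proof}

\section{The Strategic-Release Game}

Miner~1 may now own blocks that are deeper than the main chain. We keep the same count and add the phases in which he does.

\subsection{\frontier\ is a NE for \boldmath$p\le0.30797\ldots$}

\begin{theorem}\label{thm:strategic}
If every $p_i$ is at most $0.30797\ldots$, the smallest root of $p^3-6p^2+5p-1$, then \frontier\ is a Nash equilibrium of the strategic-release game.
\end{theorem}

\begin{definition}
The \emph{lead} is the number of opened levels that the main chain has not reached. A \emph{tie} is a phase that starts with lead $1$ and is won by Miner~2; its level is that of the new block. Miner~1 \emph{loses} the tie if none of the blocks he then has on this level survives. Let $N$ be the number of phases that start with a positive lead, $T$ the number of ties, and $D$ the number of lost ties.
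\end{definition}

Different ties have different levels, all opened by Miner~1. On the level of a lost tie, a block of his can survive only if it is mined after the tie, and then it is late. So \eqref{eq:count} improves to
\begin{equation}\label{eq:count2}
G_k\le F+L-D.
\end{equation}
The next two lemmas bound what a lead earns and what it costs.

\begin{lemma}\label{lem:earn}
If $p/q\le q$, then $\E[F+L]\le pk+pq\,\E N$.
\end{lemma}

\begin{proof}
If a phase starts with lead $0$, no block is deeper than the main chain, and the two cases in the proof of Theorem~\ref{thm:immediate} show that its expected surplus is at most $0$. If it starts with a positive lead, a win of Miner~2 opens no level and has surplus $0$. A win of Miner~1 has surplus $q$ if it opens a level, and otherwise expected surplus at most $p/q\le q$, by Lemma~\ref{lem:ruin}. Such a phase therefore has expected surplus at most $pq$. Now sum over the phases and use \eqref{eq:total}.
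\end{proof}

\begin{lemma}\label{lem:cost}
If $p<1/2$, then $\E T\ge(q-p)\,\E N$ and $\E D\ge(1-p/q)\,\E T$.
\end{lemma}

\begin{proof}
Of the $N$ phases that start with a positive lead, let Miner~$i$ win $N_i$, so that $\E N_1=p\,\E N$ and $\E N_2=q\,\E N$. The quantity $\max(\text{lead}-1,0)$ starts at $0$ and is never negative. It can rise only at the $N_1$ wins of Miner~1, by at most one each time. It falls by one at each of the $N_2-T$ wins of Miner~2 that are not ties. Hence $N_2-T\le N_1$, which gives the first inequality.

A tie on level $k$ stops the game and is lost. Just after any other tie, no block is deeper than the main chain. Lemma~\ref{lem:ruin} then applies to the blocks of Miner~1 on the level of the tie, so the tie is lost with conditional probability at least $1-p/q$. This gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strategic}]
Both lemmas apply, since $p<(3-\sqrt5)/2$. Together with \eqref{eq:count2} they give
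\[
\E G_k-pk\;\le\;\Bigl(pq-\frac{(q-p)^2}{q}\Bigr)\E N
\;=\;\frac{p^3-6p^2+5p-1}{q}\;\E N\;\le\;0.\qedhere
\]
\end{proof}

\subsection{The rounded constant}

The root above is slightly smaller than the decimal $0.308$ by which it is known. The slack in the inequality $p/q\le q$ covers the difference.

\begin{proposition}\label{prop:rounded}
The conclusion of Theorem~\ref{thm:strategic} holds if $p_i\le0.31$ for all $i$.
\end{proposition}

\begin{proof}
Here $\frac32\,p/q\le q$. So the proof of Lemma~\ref{lem:earn} still works if a surviving late block has surplus $\frac32$, and it yields $\E[F+\frac32L]\le pk+pq\,\E N$.

Consider a tie that is not lost. Its level $j$ is less than $k$, and another phase follows. If Miner~2 wins that phase, his only block on level $j+1$ is a child of his own block on level $j$, and cannot survive. The survivor on level $j+1$ is then a late block. Miner~1 wins the phase after a tie with probability $p$, so $\E[T-D]\le p\,\E T+\E L$. Averaging this with $\E[T-D]\le(p/q)\,\E T$ from Lemma~\ref{lem:cost}, and using $p+p/q\le0.76$, we get $\E D\ge0.62\,\E T-\frac12\E L$. Now \eqref{eq:count2} and $\E T\ge(q-p)\,\E N$ give
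\[
\E G_k-pk\le\bigl(pq-0.62\,(q-p)\bigr)\E N\le(0.2139-0.2356)\,\E N\le0.\qedhere
\]
\end{proof}

\end{document}
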